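# A Short Proof that Optimal Filters for Compressive Detection Can Be Chosen Nearly Binary

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Buzzard and Lucier considered optical filters for estimating the emission rates of $n$ known species, linearly and without bias, from Poisson counts with no read noise. Their main theorem says that, for any fixed number of filters, an optimal design can be chosen with at most $n-1$ entries other than 0 and 1 in each filter. We prove this by repeatedly solving one square linear system, with no use of linear programming, multipliers, or compactness. In the same model, a second argument shows that $n(n-1)/2$ such entries suffice for all the filters together. An example with two species and two filters shows that one such entry can be unavoidable.

**Keywords:** Raman spectroscopy, binary filters, compressive detection, experiment design, rounding

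## 1. INTRODUCTION

When light is scarce, a spectrometer can gain speed by sending selected wavelengths through a programmable filter to a single photon counter. A micromirror array is a natural device for this purpose, and its mirrors have two working positions.[2] It is therefore useful to know how much is lost by forbidding partial transmission.

Buzzard and Lucier [1, Theorem 4.1] showed that partial transmission is needed in very few bins. With $n$ species, at most $n-1$ entries of each optimal filter need be *fractional*, meaning strictly between 0 and 1. Their argument maximizes the scale of each filter's response by a linear program and then appeals to the Karush–Kuhn–Tucker (KKT) conditions. The details are deferred to a companion paper, which we have not seen. Here we observe that the scale never has to be maximized. It is enough that it does not decrease while a fractional entry is removed.

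For the design problem of [1], restated below as Problem 2, our results are

1. A short proof of the theorem of Buzzard and Lucier, for any number of filters and any nonnegative rates (Theorem 4.1). It applies to every feasible design, optimal or not.
2. A bound of $n(n-1)/2$ on the total number of fractional entries needed, where the original theorem gives $m(n-1)$ for $m$ filters (Theorem 5.1).

The first result is the purpose of the paper, and its proof uses nothing from the later sections.

The idea of absorbing a change of scale into the estimator comes from [1]. The idea of moving along a linear dependence until a coordinate reaches a bound is classical. It underlies Carathéodory's theorem, the theory of basic solutions of linear programs, and the rounding method of Beck and Fiala.[3] The closest statement we know outside spectroscopy is Lemma 1 of Studer et al.,[4] which they relate to work of Cadzow[5] and Fuchs.[6] It says that a full-rank system of $n$ equations has a solution of least maximum norm with at most $n-1$ entries below the maximum modulus. We use none of these results. Our contribution is to apply the classical move directly to the design, which removes the auxiliary optimization problem.

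In related work, Réfrégier et al.[7] analyze binary filters through the Cramér–Rao bound, and Mota et al.[8] obtain optimality results for binary codes under photon budgets. Pukelsheim[9] gives the general theory of experiment design.

As in [1], the spectra are assumed known, the estimator is linear and unbiased, and the design is made for one specified vector of rates.

## 2. PROBLEM FORMULATION

There are $n$ species and $N$ energy bins. The spectra are the columns of a nonnegative $N\times n$ matrix $P$ of rank $n$, and the emission rates form a nonnegative vector $\Lambda\in\mathbb R^n$. A *filter* is a vector $f\in[0,1]^N$ of transmission probabilities, and its *response* is $a=P^Tf$.

A design uses filters $f_1,\dots,f_m$, the columns of a matrix $F$, for times $\tau_1,\dots,\tau_m>0$ with sum 1. The counts $x_i$ are independent Poisson variables with means $\tau_i\,a_i\cdot\Lambda$, where $a_i=P^Tf_i$. Given a matrix $B$ with columns $b_1,\dots,b_m\in\mathbb R^n$, we estimate $\Lambda$ by $\hat\Lambda=\sum_i b_ix_i/\tau_i$. This estimate is unbiased for all $\Lambda$ exactly when

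$$BF^TP=\sum_{i=1}^m b_ia_i^T=I. \tag{1}$$

We call $(F,B)$ *feasible* if the entries of $F$ lie in $[0,1]$ and (1) holds.

**Problem 1:** For fixed $m$, minimize $E\|\hat\Lambda-\Lambda\|^2$ over the feasible pairs and the times.

## 3. REFORMULATION

We recall how the times are eliminated in [1]. By independence,

$$E\|\hat\Lambda-\Lambda\|^2=\sum_{i=1}^m \frac{\|b_i\|^2\,(a_i\cdot\Lambda)}{\tau_i}.$$

By the Cauchy–Schwarz inequality, the infimum of this sum over the times is the square of

$$J(F,B)=\sum_{i=1}^m\|b_i\|\sqrt{a_i\cdot\Lambda}. \tag{2}$$

We call $J$ the *cost*. The theorem of Buzzard and Lucier concerns the following problem.

**Problem 2:** For fixed $m$, minimize $J(F,B)$ over the feasible pairs.

## 4. NEARLY BINARY FILTERS

**Theorem 4.1** (Buzzard and Lucier). *For any $m$, every feasible pair can be replaced by a feasible pair with $m$ filters and no greater cost in which each filter has at most $n-1$ fractional entries. In particular, whenever Problem 2 has a solution, it has one of this form.*

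*Proof.* Suppose that a filter $f$, with response $a$ and corresponding column $b$ of $B$, has at least $n$ fractional entries. Choose $n$ of them, and let $Q$ be the square matrix formed by the corresponding rows of $P$. There is a vector $h\ne0$, supported on the chosen entries, with

$$P^Th=0\qquad\text{or}\qquad P^Th=a.$$

Indeed, if $Q$ is singular, take a null vector of $Q^T$. If $Q$ is invertible, solve the second equation. Its solution is nonzero because $a$ is nonzero, being a nonnegative combination of the rows of $P$ that gives positive weight to the rows of $Q$.

Increase $t$ from 0 until one of the chosen entries of $f+th$ first reaches 0 or 1. Then $f+th$ is a filter with fewer fractional entries than $f$, and its response is $ca$, where $c=1$ or $c=1+t$. Replace $f$ by $f+th$ and $b$ by $b/c$. The term $ba^T$ in (1) is unchanged, and the term $\|b\|\sqrt{a\cdot\Lambda}$ in (2) is divided by $\sqrt c\ge1$.

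Repeat while some filter has at least $n$ fractional entries. Each step removes at least one, so the process ends. $\square$

For comparison, the shortest completion of the argument in [1] that we know replaces the KKT conditions by a vertex count. It sets up the program $\max\{c: P^Tg=ca,\ g\in[0,1]^N\}$, checks that the maximum exists when $a\neq0$, invokes the existence of an optimal vertex, and counts the constraints active there. The proof above replaces these four steps by the alternative that a square matrix is either singular or invertible.

The statement in [1] presupposes that Problem 2 has a solution. For completeness, we verify this for positive rates, which include the design value $\Lambda=\mathbf 1$ used there.

**Theorem 4.2.** *If $m\ge n$ and every entry of $\Lambda$ is positive, then Problem 2 has a solution.*

*Proof.* Choose $n$ independent rows of $P$. The corresponding coordinate filters, padded with zero filters, give a feasible pair. Let $C$ be its cost, and let $\delta>0$ be the least nonzero entry of $P\Lambda$.

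In any feasible pair of cost at most $C$, set to 0 the filter entries belonging to zero rows of $P$. If now $f_i=0$, put $b_i=0$. Otherwise let $\mu$ be the largest entry of $f_i$, and replace $(f_i,b_i)$ by $(f_i/\mu,\mu b_i)$, after which $a_i\cdot\Lambda\ge\delta$. These changes preserve (1), do not increase the cost, and leave $\|b_i\|\le C/\sqrt\delta$ for all $i$. The feasible pairs obeying this bound form a compact set, on which $J$ is continuous. $\square$

## 5. DISCUSSION

The step in the proof of Theorem 4.1 never refers to $\Lambda$ or to the times. If each count carries independent read noise of mean 0 and variance $\sigma^2$, the covariance of $\hat\Lambda$ is

$$\sum_{i=1}^m b_ib_i^T\left(\frac{a_i\cdot\Lambda}{\tau_i}+\frac{\sigma^2}{\tau_i^2}\right).$$

Passing from $(a_i,b_i)$ to $(ca_i,b_i/c)$ with $c\geq 1$ does not increase any term in the positive semidefinite order. Thus, with the times held fixed, one nearly binary design is at least as good as the original for all rates and all noise levels at once.

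We return to Problem 2, which has no read noise. Moving all the filters together gives a better total count. Let $r$ be the number of nonzero filters, let $q$ be the total number of fractional entries, and put $d=n(n+1)/2$.

**Theorem 5.1.** *In Theorem 4.1 we may also require $r+q\le d$, and hence $q\le n(n-1)/2$. If $m\ge d$, we may in addition require $q=0$.*

The last assertion is a version of one announced in [1], where the Kiefer–Wolfowitz theorem is named as the tool. The number $d$ is also the usual Carathéodory bound on the support of a design.[9]

*Proof.* The step in Theorem 4.1 lowers $r+q$. For the first assertion it therefore suffices to give a second step that lowers $r+q$ whenever $r+q>d$, preserving feasibility and not increasing the cost.

For each nonzero filter $f_i$, introduce a scalar $s_i$ and a vector $h_i$ supported on the fractional entries of $f_i$. For zero filters put $s_i=0$ and $h_i=0$. There are $r+q$ unknowns, and the symmetric $n\times n$ matrices have dimension $d$. Hence some nonzero choice makes

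$$K=\sum_i b_i(s_if_i+h_i)^TP$$

satisfy $K+K^T=0$. Put $c_i(t)=1+ts_i$ and $g_i(t)=c_i(t)f_i+th_i$, so that $\sum_i b_ig_i(t)^TP=I+tK$.

The values of $t$ for which every entry of each $g_i(t)$ lies between 0 and $c_i(t)$, with $c_i(t)\ge 0$, form a closed interval containing 0. This interval is not all of $\mathbb R$, since some $s_i$ or $h_i$ is nonzero. On it, the function

$$\varphi(t)=\sum_i\|b_i\|\sqrt{c_i(t)\;\bigl(g_i(t)\cdot P\Lambda\bigr)}$$

is nonnegative and concave, because a geometric mean of two nonnegative affine functions is concave. So there is a finite endpoint $t$ with $\varphi(t)\le\varphi(0)=J(F,B)$. Fix this $t$.

Since $K$ is skew-symmetric, $\|(I+tK)y\|^2=\|y\|^2+t^2\|Ky\|^2$. Thus $I+tK$ has an inverse of norm at most 1. Define

$$f_i'=g_i/c_i\quad(\text{or }0\text{ if }c_i=0),\qquad b_i'=c_i(I+tK)^{-1}b_i.$$

In both cases $c_if_i'=g_i$, so the new pair is feasible and has cost at most $\varphi(t)$. Zero filters stay zero, and binary entries stay binary. Because $t$ is an endpoint, either some $c_i$ vanishes or some fractional entry becomes binary. Hence $r+q$ decreases. Finally, (1) forces $r\ge n$, so $r+q\le d$ gives $q\le n(n-1)/2$.

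Now let $m\ge d$. Write each filter as a convex combination $f=\sum_k\lambda_ku_k$ of binary vectors, and replace $(f,b)$ by the pairs $(u_k,\lambda_kb)$. This preserves (1), and by concavity of the square root it does not increase the cost. The second step works for any number of filters and creates no fractional entries, so repeating it gives $r\le d$ with $q=0$. Delete or add zero filters to leave exactly $m$. $\square$

## 6. NUMERICAL RESULTS

The theorem in [1] allows fractional entries without asserting that they are ever needed. To see that they can be, take $m=n=2$ and

$$P=\frac1{16}\begin{pmatrix}15&0\\1&8\\0&8\end{pmatrix},\qquad \Lambda=\begin{pmatrix}1\\1/32\end{pmatrix}.$$

Here $B=(F^TP)^{-1}$, and the formula for a $2\times2$ inverse gives

$$J=\frac{\gamma(a_1)+\gamma(a_2)}{\sin\theta},\qquad \gamma(a)=\frac{\sqrt{a\cdot\Lambda}}{\|a\|},$$

where $\theta$ is the angle between the two responses. Table 1 lists the seven nonzero binary filters and one fractional filter.

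| $f$ | $16a$ | $\gamma(a)$ | cost when paired with $(0,0,1)$ |
|---|---|---|---|
| $(1,0,0)$ | $(15,0)$ | 1.0328 | 1.2828 |
| $(1,1,0)$ | $(16,8)$ | 0.9014 | 1.2873 |
| $(1,0,1)$ | $(15,8)$ | 0.9189 | 1.3247 |
| $(1,1,1)$ | $(16,16)$ | 0.7181 | 1.3691 |
| $(0,1,0)$ | $(1,8)$ | 0.5547 | 6.4877 |
| $(0,1,1)$ | $(1,16)$ | 0.3056 | 8.9068 |
| $(0,0,1)$ | $(0,8)$ | 0.2500 | infeasible |
| $(1,\tfrac12,0)$ | $(15.5,4)$ | 0.9877 | 1.2783 |

Table 1. Responses and costs, rounded to four decimal places.

Among the binary filters, $(0,0,1)$ has both the steepest response and the smallest $\gamma$. Substituting it for the filter with the steeper response in a binary design therefore cannot raise the cost. So the best binary design appears in the table, and its cost is $4/\sqrt{15}+1/4>1.282$. The last row has cost $\sqrt{1000}/31+\sqrt{1025}/124<1.279$.

An optimal design exists by Theorem 4.2, and it cannot be binary. The bounds $n-1$ and $n(n-1)/2$ are thus both sharp for $n=2$. We make no claim of sharpness for larger $n$.

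## 7. CONCLUSION

Any $n$ fractional entries of a filter leave enough freedom either to hold its response fixed or to amplify it, and neither change increases the error once the estimator is rescaled. This observation proves the theorem of Buzzard and Lucier. For Problem 2, a simultaneous version of it shows that $n(n-1)/2$ fractional entries suffice for the whole design.
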